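# Shallow Diffuse without Linearity: Sharp Watermark Consistency through Low-Rank Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow Diffuse watermarks a diffusion model by adding a key to an intermediate latent. Its consistency theorem bounds the resulting change in the predicted image, but assumes that the denoiser is exactly linear. We remove this assumption and determine the worst-case change up to a universal constant. Let the denoiser be $L$-Lipschitz on $\mathbb R^d$, with a Jacobian of effective rank $r$. With probability $1-\delta$, a uniformly random key of norm $\lambda$ changes the prediction by
$$O\Big(\lambda L\sqrt{(r+\log(1/\delta))/d}\Big)+\kappa\big(\sqrt{\rho^2+\lambda^2}-\rho\big).$$
Here $\rho\ge0$ is the radius of the noise in the latent, and $\kappa\le2L$ measures the asymmetry of the Jacobian. Both terms are necessary. The second vanishes for affine maps and for exact posterior means. For posterior means we also prove a sharp chi-squared comparison, which extends to all subgaussian keys. The bounds carry over to any number of DDIM sampling and inversion steps.

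## 1 Introduction

Images produced by diffusion models [HJA20, SME21] are hard to tell from photographs, and watermarks are a standard way to record their origin. A useful watermark must be *consistent*, meaning that it barely changes the image, and it must remain *detectable*. Shallow Diffuse, due to Li, Zhang and Qu [LZQ24], adds a key $\lambda\Delta$ to the latent $x_t$ at a timestep where the Jacobian of the denoiser $f$ has low rank. Most of the key then falls in directions that the Jacobian ignores.

The main theorem of [LZQ24] quantifies this effect. Suppose that $f$ is $L$-Lipschitz, has a Jacobian of rank $r$, and **equals its linearization** at $x_t$. For $\Delta$ uniform on $\mathbb S^{d-1}$, it states that with probability $1-1/r$,
$$\|f(x_t+\lambda\Delta)-f(x_t)\|\le\lambda L\,h_0(r),\qquad h_0(r)=\sqrt{\frac rd+\sqrt{\frac{18\pi^3}{d-2}\log(2r)}}. \tag{1}$$

Linearity cannot simply be deleted from this statement. The map
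$$f(y)=L\|y-x_t\|\,e_1 \tag{2}$$
has a Jacobian of rank one, yet every key changes its value by $\lambda L$. A Taylor expansion gives only a partial remedy, because its remainder grows like $\lambda^2$ times a bound on the second derivatives of $f$.

We show that no such bound is needed. The only obstruction to consistency is the asymmetry of the Jacobian, which an exact posterior mean does not have. Earlier work is discussed in Appendix A.

**Our contributions.**

- **Consistency without linearity.** Theorem 1 covers every Lipschitz denoiser of low effective rank, at every watermark strength and confidence level. It also removes the term of order $d^{-1/4}$ in (1).
- **Optimality.** Theorem 2 gives a matching lower bound in all parameters. It also shows that effective rank cannot be replaced by stable rank.
- **Sharp constants and general keys.** Among gradients of convex functions, which include all exact posterior means, a linear projection is the worst case (Theorem 3). The resulting bound extends to every subgaussian key.
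- **The whole pipeline.** Theorem 4 controls the final image and the recovered watermark after any number of steps. The detectability theorem of [LZQ24] treats one linear step in each direction.

## 2 Preliminaries

Throughout, $d\ge3$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The vector $G$ is standard Gaussian in $\mathbb R^d$, and $P$ is the projection onto the first $r$ coordinates.

### 2.1 Preliminaries on Diffusion Models

The forward process is $x_t=\sqrt{\alpha_t}\,x_0+\sigma_t\epsilon$, where $\sigma_t=\sqrt{1-\alpha_t}$ and $\epsilon$ is standard Gaussian. The *posterior mean predictor* (PMP) $f_t$ approximates $\mathbb E[x_0\mid x_t]$. If $\sigma_t>0$, a DDIM step from $t$ to $t'$ is
$$x_{t'}=a\,x_t+b\,f_t(x_t),\qquad a=\sigma_{t'}/\sigma_t,\quad b=\sqrt{\alpha_{t'}}-a\sqrt{\alpha_t}. \tag{3}$$
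This is a sampling step when $t'<t$ and an inversion step when $t'>t$.

For $0<\alpha_t<1$, the exact PMP of any data distribution is the gradient of the convex function
$$y\mapsto\frac{\sigma_t^2}{\sqrt{\alpha_t}}\log\mathbb E_{x_0}\exp\Big(\frac{2\sqrt{\alpha_t}\langle y,x_0\rangle-\alpha_t\|x_0\|^2}{2\sigma_t^2}\Big).$$
Its Jacobian is $\sqrt{\alpha_t}\,\sigma_t^{-2}\operatorname{Cov}(x_0\mid x_t=y)$.

### 2.2 Effective Rank and Asymmetry of the PMP

Let $f$ be $L$-Lipschitz. Its Jacobian $J$ exists almost everywhere, and we use two of its features.

- **Effective rank.** The posterior covariance has full rank unless the data lie in a hyperplane, so exact rank is too rigid a notion. We measure rank by $\|J\|_*/L$, which is at most $\operatorname{rank}J$.
- **Asymmetry.** Rotating the output of $f$ does not change distances, so we define
$$\kappa=\min_{O\text{ orthogonal}}\ \operatorname*{ess\,sup}_y\big\|OJ(y)-(OJ(y))^\top\big\|\in[0,2L].$$
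Affine maps have $\kappa=0$, by the polar decomposition. So do gradient fields, including exact PMPs and their classifier-free-guidance combinations.

## 3 Watermarking beyond the Linear Regime

### 3.1 Injecting the Watermark

As in the analysis of [LZQ24], the watermarked latent is $x_t+\lambda\Delta$, with $\lambda>0$ and $\Delta\sim\mathrm U(\mathbb S^{d-1})$. We model the latent as
$$x_t=m+\rho\,\Theta_0,\qquad\Theta_0\sim\mathrm U(\mathbb S^{d-1})\text{ independent of }\Delta, \tag{4}$$
with arbitrary $m\in\mathbb R^d$ and $\rho\ge0$. The case $\rho=0$ is an arbitrary fixed latent, as in (1). A latent from the forward process has the form (4) conditionally on $x_0$ and $\|\epsilon\|$, with $\rho=\sigma_t\|\epsilon\|$.

The key is nearly orthogonal to $\Theta_0$. It therefore slides the latent along the sphere of radius $\rho$ and pushes it outward by about
$$\zeta:=\sqrt{\rho^2+\lambda^2}-\rho\le\min\{\lambda,\lambda^2/(2\rho)\}.$$
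Along the sphere, the direction of motion is random given the position, so low rank is enough. The outward direction is determined by the position, and the Jacobian can align with it, as in (2). Our main tool, Lemma 3, shows that sustained alignment requires asymmetry.

### 3.2 Sampling and Detection

A *pipeline* is a map $\Psi=\Psi_N$ defined by $\Psi_0(y)=y$ and
$$\Psi_n(y)=a_n\Psi_{n-1}(y)+b_nf_n(\Psi_{n-1}(y))+c_n, \tag{5}$$
where $a_n\ge0$, $b_n\in\mathbb R$ and $a_n+|b_n|>0$. This includes any sequence of steps (3). The fixed vectors $c_n$ can represent additive attacks of any size that do not depend on the key. If $f_n$ is $L_n$-Lipschitz, put
$$A_n=\prod_{k\le n}a_k,\qquad B_n=\prod_{k\le n}(a_k+|b_k|L_k),\qquad A=A_N,\quad B=B_N.$$
If the denoisers ignored a key $w$ completely, the output would move by $Aw$. We study the deviation from this ideal,
$$e(w)=\Psi(x_t+w)-\Psi(x_t)-Aw.$$
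Sampling down to $t=0$ has $A=0$, and $e$ is then the change in the final image. A round trip through positive noise levels has $A=1$, and $e$ is then the error in the recovered key.

## 4 Theoretical Justification

**Assumption 1.** The map $f:\mathbb R^d\to\mathbb R^d$ satisfies the following, for some $L>0$ and $r\in\{1,\dots,d\}$.

- **Lipschitz continuity:** $f$ is $L$-Lipschitz.
- **Low effective rank:** $\|J(y)\|_*\le Lr$ for almost every $y$.

The singular subspaces of $J$ may vary arbitrarily fast, and $J$ need not be continuous. The setting of (1) is a special case: there, $f$ can be replaced by its linearization, which satisfies Assumption 1 with $\kappa=0$. For $\delta\in(0,1]$, define
$$h(r,\delta)=\frac{\sqrt r+\sqrt{2\log(1/\delta)}}{\sqrt{d-2}}.$$

**Theorem 1 (Consistency without linearity).** *Let $f$ satisfy Assumption 1, and let $x_t$ be as in (4). For every $\lambda>0$, with probability at least $1-\delta$,*
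$$\boxed{\ \|f(x_t+\lambda\Delta)-f(x_t)\|\le5\lambda L\,h(r,\delta)+\kappa\zeta.\ }$$
*If $\rho=0$, the constant $5$ can be replaced by $2$.*

For a gradient field, the bound is thus $2\lambda Lh(r,\delta)$ at **every latent and every strength**.

For a latent from the forward process, the theorem is useful even without symmetry. Outside an event of probability $e^{-d/4}$ we have $\|\epsilon\|\ge\sqrt d/2$, and hence $\zeta\le\lambda^2/(\sigma_t\sqrt d)$. The second term is then at most $2\lambda Lh(r,\delta)$ whenever $\kappa\lambda\le2L\sigma_t\sqrt r$. In particular, this holds for every $f$ when $\lambda\le\sigma_t\sqrt r$.

**Theorem 2 (Optimality).** *There is a universal $c>0$ such that the following hold for all $d,r,L,\lambda$ and $m$.*

*(a) Let $\rho\ge0$, $\delta\le1/4$ and $\kappa_0\in[0,2L]$. Some $L$-Lipschitz $f$ with $\operatorname{rank}J\le r$ and $\kappa\le\kappa_0$ satisfies, with probability at least $\delta$,*
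$$\|f(x_t+\lambda\Delta)-f(x_t)\|\ge c\big(\lambda L\min\{1,h(r,\delta)\}+\kappa_0\zeta\big).$$

*(b) Some $L$-Lipschitz gradient $f$ of a convex function, with $\|J\|_F^2\le L^2r$ almost everywhere, satisfies, with probability at least $1/2$,*
$$\|f(m+\lambda\Delta)-f(m)\|\ge\tfrac1{13}\lambda L\,(r/d)^{1/4}.$$

By part (a), Theorem 1 and the trivial bound $\lambda L$ together give the worst case up to a constant. Part (b) shows a real difference from the linear theory, where a Frobenius bound suffices for the rate $\sqrt{r/d}$. Its exponent $1/4$ is sharp, by Theorem 1 and $\|J\|_*\le\sqrt d\,\|J\|_F$.

For exact PMPs we can say more. Call a random key $w$ *$s$-dominated* if $\mathbb EF(w)\le\mathbb EF(sG)$ for every convex $F:\mathbb R^d\to\mathbb R$.

**Theorem 3 (Sharp consistency for exact PMPs).** *Let $f$ satisfy Assumption 1 and be the gradient of a convex function. Fix $x_t\in\mathbb R^d$.*

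*(a) With $Z$ uniform in the unit ball,*
$$\mathbb E\|f(x_t+\lambda\Delta)-f(x_t)\|^2\le\frac{\lambda^2L}{d}\,\mathbb E\operatorname{tr}J(x_t+\lambda Z)\le\lambda^2L^2\,\frac rd.$$

*(b) If $w$ is $s$-dominated, then for every nondecreasing convex $\psi:[0,\infty)\to\mathbb R$,*
$$\mathbb E\,\psi\big(\|f(x_t+w)-f(x_t)\|^2\big)\le\mathbb E\,\psi\big(L^2s^2\chi_r^2\big).$$
*Consequently, $\|f(x_t+w)-f(x_t)\|\le Ls\big(\sqrt r+\sqrt{2\log(1/\delta)}\big)$ with probability at least $1-\delta$. For $w=\lambda\Delta$, this gives the bound $\lambda Lh(r,\delta)$.*

*The bounds on expectations are equalities for $f(y)=LPy$, with $w=sG$ in (b).*

Many keys are dominated. Independent random signs are $\sqrt{\pi/2}$-dominated, by Jensen's inequality. More generally, suppose that $w$ is centered and $\mathbb P(|\langle v,w\rangle|>s\xi)\le2e^{-\xi^2/2}$ for all unit $v$ and all $\xi\ge0$. Then $w$ is $Cs$-dominated for a universal $C$ [vH25, Theorem 1.1].

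Theorem 3 also applies to every affine map, after rotating its output. It strictly improves (1), since
$$h(r,1/r)^2-\frac rd\le\frac{2+(2\sqrt2+2)\sqrt{d\log r}}{d-2}\le11\sqrt{\frac{\log(2r)}{d-2}},$$
while $\sqrt{18\pi^3}>23$. For the Stable Diffusion latent dimension $d=16384$ and $r=160$, we get $h(r,1/r)\approx0.12$ in place of $h_0(r)\approx0.67$.

**Theorem 4 (Consistency and detectability along the pipeline).** *In (5), let each $f_n$ satisfy Assumption 1 with constants $(L_n,r)$ and have asymmetry $\kappa_n$. Put $\bar\kappa=\max_n\kappa_n/L_n$.*

*(a) For $x_t$ as in (4), with probability at least $1-\delta$,*
$$\|e(\lambda\Delta)\|\le(B-A)\big(7\lambda h(r,\delta)+\bar\kappa\zeta\big).$$
*If $\rho=0$, the constant $7$ can be replaced by $2$.*

*(b) Let each $f_n$ be the gradient of a convex function, let $x_t$ be fixed, and let $w$ be $s$-dominated. For every nondecreasing convex $\psi$,*
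$$\mathbb E\,\psi(\|e(w)\|^2)\le\mathbb E\,\psi\big((B-A)^2s^2\chi_r^2\big).$$
*Equality holds if $w=sG$, $f_n(y)=L_nPy$ and $b_n\ge0$ for all $n$.*

*(c) Let $x_t$ be fixed, and put $\varepsilon=\sqrt{2\log(1/\delta)/(d-1)}$. For any asymmetries, with probability at least $1-\delta$,*
$$\langle e(\lambda\Delta),\Delta\rangle\ge-(B-A)\,\lambda\Big(\frac r{d-1}+2\varepsilon\Big).$$

The failure probability does not grow with the number of steps. The factor $B-A$ can be large, but (b) shows that it cannot be reduced for sampling. If $f_\tau$ is $\alpha_\tau^{-1/2}$-Lipschitz at each timestep $\tau$, the product telescopes, and sampling from $t$ to $0$ has $B=\alpha_t^{-1/2}$.

For one sampling step and one inversion step, $B-A$ is exactly the factor that multiplies $\lambda h_0$ in Theorem 2 of [LZQ24]. The proof given there takes $\Psi(x_t)=x_t$, in which case the quantity it bounds is $\|e(\lambda\Delta)\|$.

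Part (c) yields a detector for a round trip: accept a recovered latent $\bar x$ if $\langle\bar x,\Delta\rangle>\lambda/2$. Suppose that
$$(B-1)\Big(\frac r{d-1}+2\varepsilon\Big)\le\frac14,\qquad\|\Psi(x_t)\|\le M,\qquad\lambda>4M\varepsilon.$$
By (c) and Lemma 1, the watermark is missed with probability at most $2\delta$. A key-independent latent of norm at most $M$ is accepted with probability at most $\delta$.

## 5 Conclusion

The consistency of Shallow Diffuse does not depend on linearity. Low effective rank gives the rate $\sqrt{r/d}$, up to a sharp correction caused by the asymmetry of the Jacobian. Two limitations remain. Assumption 1 is uniform in space, and we have not tested it on trained networks. Also, like the theory in [LZQ24], ours treats keys independent of the latent, whereas the Fourier-mask key in their experiments depends on it.

## Appendix A. Related Work

### A.1 Image Watermarking

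The closest result is Theorem 1 of [LZQ24], and we know of no later version of it for nonlinear denoisers. NullGuard [NG26] also embeds keys in the null space of a Jacobian. EigenMark [Kum+26] analyzes perturbations under inversion for Gaussian data, where the flow is linear. The analysis of the removal attack in [Bao+26] allows nonlinear denoisers, through global Lipschitz constants.

### A.2 Low-Dimensional Structure and Random Perturbations

Low rank and approximate linearity of the PMP were studied in [Che+24], empirically and for mixtures of low-rank Gaussians. Gao and Jiao [GJ26] give distribution-free regularity bounds in terms of the ambient dimension. Their examples show that $L$ has no dimension-free bound for arbitrary data.

For linear maps, the rate $h(r,\delta)$ is classical; see [DG03] for projections. Our contribution is the nonlinear case. Related nonlinear results assume small curvature, as for classifiers in [FMF16], or a single matrix of small trace that dominates all Hessians, as in [Zha+24].

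Several tools in our proofs are borrowed:

- Integration along a random arc is the Maurey–Pisier argument [Pis86].
- Deriving tails from integration by parts follows Stein's method, as in [Cha07].
- Theorem 3 uses cocoercivity [BH77] and a diffusion comparison in the spirit of [Haj85].
- The extension to subgaussian keys rests on [vH25], which builds on work of Talagrand and J. Liu.

## Appendix B. Proofs in Section 4

We write $X\in\mathrm{SG}(\mu,\nu)$ if $\mathbb Ee^{\theta X}\le e^{\mu\theta+\nu^2\theta^2/2}$ for all $\theta\ge0$. Lemmas 1–3 are proved in Appendix C.

Convolving $f$ with a smooth, compactly supported probability density preserves Assumption 1 and does not increase $\kappa$. The convolutions converge uniformly to $f$ as the support shrinks, and $\mathrm{SG}$ bounds pass to this limit. We therefore take all denoisers to be smooth when proving such bounds.

### B.1 Proof of Theorem 1

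Put $\beta=\lambda L/\sqrt{d-2}$. If $\rho=0$, apply Lemma 3 with $z\equiv m$, $R=0$ and $\ell=\lambda$. The distortion lies in $\mathrm{SG}(2\beta\sqrt r+\kappa\lambda,\beta)$, and Lemma 1(i) gives the claim.

Now let $\rho>0$. Let $\Delta^\perp$ be the normalized projection of $\Delta$ onto $\Theta_0^\perp$, so that $(\Theta_0,\Delta^\perp)$ is a uniformly random orthonormal pair. Define
$$\gamma(\tau)=\cos\tau\,\Theta_0+\sin\tau\,\Delta^\perp,\qquad\omega=\arctan(\lambda/\rho),\qquad\Theta=\gamma(\omega).$$
Then $\Theta$ is uniform on the sphere, and $\rho\Theta_0+\lambda\Delta^\perp=(\rho+\zeta)\Theta$. We pass through the points
$$y_0=x_t,\qquad y_1=m+\rho\Theta,\qquad y_2=y_1+\zeta\Theta=x_t+\lambda\Delta^\perp,\qquad y_3=x_t+\lambda\Delta.$$

*The arc.* We have
$$\|f(y_1)-f(y_0)\|\le\rho\int_0^\omega\|J(m+\rho\gamma(\tau))\,\gamma'(\tau)\|\,d\tau.$$
Given $\gamma(\tau)$, the vector $\gamma'(\tau)$ is uniform on the unit sphere of $\gamma(\tau)^\perp$. The integrand is $L$-Lipschitz in $\gamma'(\tau)$. Its conditional second moment is at most $L^2r/(d-1)$, because $\|J\|_F^2\le\|J\|\,\|J\|_*\le L^2r$. Since $\rho\omega\le\lambda$, Lemma 1 gives
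$$\|f(y_1)-f(y_0)\|\in\mathrm{SG}(\beta\sqrt r,\beta). \tag{6}$$

*The ray.* Apply Lemma 3 with $z(\Theta)=m+\rho\Theta$, $R=\rho$ and $\ell=\zeta$. Since $\zeta(\zeta+2\rho)=\lambda^2$,
$$\|f(y_2)-f(y_1)\|\in\mathrm{SG}(2\beta\sqrt r+\kappa\zeta,\beta). \tag{7}$$

*The last segment.* Given $\Theta_0$, the quantity $\|\Delta-\Delta^\perp\|$ is the distance from $\Delta$ to an equator, so it is $1$-Lipschitz in $\Delta$. Moreover,
$$\|\Delta-\Delta^\perp\|^2=2-2\sqrt{1-\langle\Delta,\Theta_0\rangle^2}\le2\langle\Delta,\Theta_0\rangle^2,$$
and the right side has mean $2/d$. By Lemma 1(iii),
$$\|f(y_3)-f(y_2)\|\in\mathrm{SG}(\sqrt2\,\beta,\beta). \tag{8}$$

By Lemma 1(ii), the total distortion lies in $\mathrm{SG}\big((3\sqrt r+\sqrt2)\beta+\kappa\zeta,\,3\beta\big)$. Since $3\sqrt r+\sqrt2\le5\sqrt r$, Lemma 1(i) completes the proof. ∎

### B.2 Proof of Theorem 2

**(a)** We give one example for each term. The example with the larger lower bound proves the claim.

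First take $f(y)=LPy$, which has $\kappa=0$ and distortion $\lambda L\|P\Delta\|$. The variable $\|P\Delta\|^2$ has mean $r/d$ and second moment $\frac{r(r+2)}{d(d+2)}\le3(r/d)^2$. By the Paley–Zygmund inequality, it is at least $r/(8d)$ with probability at least $49/192>1/4$.

Next, write $\Delta=G/\|G\|$. By Markov's inequality, $\sum_{i\ge2}G_i^2\le4d$ with probability at least $3/4$, and this event is independent of $G_1$. Hence
$$\mathbb P\Big(\|P\Delta\|\ge\frac\xi{\sqrt{\xi^2+4d}}\Big)\ge\frac34\,\mathbb P(|G_1|\ge\xi).$$
For $\xi=c_0\sqrt{\log(1/\delta)}$ with a small universal $c_0$, the right side is at least $\delta$ for all $\delta\le1/4$. The larger of our two thresholds for $\|P\Delta\|$ is at least a universal multiple of $\min\{1,h(r,\delta)\}$.

For the second term, take $f(y)=\min\{\kappa_0,L\}\,\|y-m\|\,e_1$. Its Jacobian has rank at most one. Its asymmetry is at most $\kappa_0$, since $\|uv^\top-vu^\top\|\le1$ for unit vectors $u,v$. With probability $1/2$ we have $\langle\Theta_0,\Delta\rangle\ge0$, and the distortion is then at least $\min\{\kappa_0,L\}\zeta\ge\kappa_0\zeta/2$.

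**(b)** By translation and scaling, assume $m=0$ and $L=\lambda=1$. Let $a=(r/d)^{1/4}$ and $k(y)=\sqrt{1+\|y\|^2}-1$. Let $H$ satisfy $H'(\xi)=\min\{\max\{\xi,0\},a\}$. The function $\frac15H(\langle e_1,y\rangle+ak(y))$ is convex. With $v=e_1+a\nabla k$, its gradient $f$ and Hessian $J$ satisfy
$$5f=H'v,\qquad5J=H''vv^\top+aH'\nabla^2k.$$
We have $\|v\|\le2$, $0\le H''\le1$ and $0\preceq\nabla^2k\preceq I$. Therefore $\|5J\|\le5$ and $\|5J\|_F\le4+a^2\sqrt d\le5\sqrt r$.

Finally, $f(0)=0$. At a unit vector $\Delta$ with $\langle e_1,\Delta\rangle\ge0$, we have $H'\ge(\sqrt2-1)a$ and $\|v\|\ge1$. Thus $\|f(\Delta)\|\ge a/13$. ∎

### B.3 Proof of Theorem 3

Write $f=\nabla\varphi$ and $x=x_t$. A convex function with an $L$-Lipschitz gradient satisfies [Nes04, Theorem 2.1.5]
$$\|f(x+w)-f(x)\|^2\le L\langle f(x+w)-f(x),w\rangle, \tag{9}$$
$$\|f(x+w)-f(x)\|^2\le2L\big(\varphi(x+w)-\varphi(x)-\langle f(x),w\rangle\big). \tag{10}$$

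**(a)** The divergence theorem on the unit ball gives
$$\mathbb E\langle f(x+\lambda\Delta)-f(x),\Delta\rangle=\frac\lambda d\,\mathbb E\operatorname{tr}J(x+\lambda Z).$$
Combine this with (9) and $\operatorname{tr}J\le Lr$.

**(b)** Define the convex function
$$Q(y)=\frac2{Ls^2}\big(\varphi(x+sy)-\varphi(x)-s\langle f(x),y\rangle\big).$$
By (10) and Assumption 1,
$$0\le Q(y)\le\|y\|^2,\qquad\|\nabla Q\|^2\le4Q,\qquad\operatorname{tr}\nabla^2Q\le2r. \tag{11}$$
The function $w\mapsto\psi(L^2s^2Q(w/s))$ is convex. So (10) and domination give
$$\mathbb E\,\psi(\|f(x+w)-f(x)\|^2)\le\mathbb E\,\psi(L^2s^2Q(G)).$$
After rescaling $\psi$, it remains to prove
$$\mathbb E\,\psi(Q(G))\le\mathbb E\,\psi(\chi_r^2). \tag{12}$$

Every nondecreasing convex $\psi$ on $[0,\infty)$ is a constant plus a positive mixture of the functions $(q-q_0)_+$. By mollifying these, we may assume that $\psi$ is smooth with bounded derivatives. We may also mollify $\varphi$. This preserves (11), and dominated convergence applies because $Q(y)\le\|y\|^2$.

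For $y\in\mathbb R^r$ and $G_r$ standard Gaussian in $\mathbb R^r$, define
$$U(\tau,\|y\|^2)=\mathbb E\,\psi(\|y+\sqrt\tau\,G_r\|^2).$$
The heat equation gives $U_\tau=rU_q+2qU_{qq}$. The Poisson representation of the noncentral chi-squared law gives
$$U(\tau,q)=\mathbb E\,\psi(\tau\chi^2_{r+2K}),\qquad K\sim\mathrm{Poisson}(q/(2\tau)).$$
Since $\chi^2_{n+2}$ is $\chi^2_n$ plus an independent exponential variable of mean $2$,
$$\mathbb E\psi(\tau\chi^2_{n+2})-\mathbb E\psi(\tau\chi^2_n)=2\tau\,\mathbb E\psi'(\tau\chi^2_{n+2}).$$
Differentiating the Poisson weights therefore yields
$$U_q=\mathbb E\,\psi'(\tau\chi^2_{r+2+2K})\ge0,\qquad U_{qq}=\mathbb E\,\psi''(\tau\chi^2_{r+4+2K})\ge0,$$
and both are bounded. For $0<\tau<1$, Gaussian integration by parts and (11) now give
$$\frac d{d\tau}\mathbb E\,U\big(1-\tau,Q(\sqrt\tau\,G)\big)=\mathbb E\Big[-U_\tau+\tfrac12U_q\operatorname{tr}\nabla^2Q+\tfrac12U_{qq}\|\nabla Q\|^2\Big]\le0.$$
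Comparing the limits at $\tau=1$ and $\tau=0$ proves (12).

For the tail bound, take $\psi$ exponential and optimize. The distortion exceeds $Ls\sqrt r\,(1+\xi)$ with probability at most
$$\exp\Big(-\frac r2\big[(1+\xi)^2-1-2\log(1+\xi)\big]\Big)\le e^{-r\xi^2/2}.$$
Choose $\xi=\sqrt{2\log(1/\delta)/r}$.

Finally, write $G=\|G\|\Delta$, where the two factors are independent. Jensen's inequality shows that $\lambda\Delta$ is $(\lambda/\mathbb E\|G\|)$-dominated. The Gaussian Poincaré inequality gives $(\mathbb E\|G\|)^2\ge d-1$, which yields the bound $\lambda Lh(r,\delta)$. The equality cases follow from $\mathbb E\|P\Delta\|^2=r/d$ and $\|PG\|^2\sim\chi_r^2$. ∎

### B.4 Proof of Theorem 4

Let $g_n(y)=\Psi_n(y)-A_ny$ and $g=g_N$, so that $e(w)=g(x_t+w)-g(x_t)$. We have $\|D\Psi_n\|\le B_n$. With $J_n$ the Jacobian of $f_n$ at $\Psi_{n-1}$,
$$Dg_n=a_nDg_{n-1}+b_nJ_nD\Psi_{n-1},\qquad B_n-A_n=a_n(B_{n-1}-A_{n-1})+|b_n|L_nB_{n-1}.$$
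By induction,
$$\|Dg\|\le B-A,\qquad\|Dg\|_*\le(B-A)\,r. \tag{13}$$
If $B=A$, then $e=0$, so assume $B>A$.

For arbitrary $y$ and $w$, put
$$E_n=\|g_n(y+w)-g_n(y)\|,\qquad Y_n=\|f_n(\Psi_{n-1}(y)+A_{n-1}w)-f_n(\Psi_{n-1}(y))\|.$$
The point $\Psi_{n-1}(y+w)$ is at distance $E_{n-1}$ from $\Psi_{n-1}(y)+A_{n-1}w$. Hence $E_n\le(a_n+|b_n|L_n)E_{n-1}+|b_n|Y_n$, and
$$\|g(y+w)-g(y)\|\le\sum_np_nY_n,\qquad p_n=|b_n|B/B_n. \tag{14}$$
Terms with $A_{n-1}=0$ vanish, and we omit them from now on.

The ratios $q_n=A_n/B_n$ satisfy $q_0=1$ and $p_nL_nA_{n-1}=B(q_{n-1}-q_n)$. Therefore
$$\sum_np_nL_nA_{n-1}=B-A, \tag{15}$$
$$\sum_np_nL_n\sqrt{A_{n-1}B_{n-1}}=B\sum_n\frac{q_{n-1}-q_n}{\sqrt{q_{n-1}}}\le2B(1-\sqrt{q_N})\le2(B-A). \tag{16}$$

**(a)** Put $\beta=(B-A)\lambda/\sqrt{d-2}$. For $\rho>0$, use the points $y_0,\dots,y_3$ of Appendix B.1. By (13), the estimates (6) and (8) hold for $g$.

For the ray, use (14) with $y=y_1$ and $w=\zeta\Theta$. Apply Lemma 3 to $f_n$ with
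$$z(\Theta)=\Psi_{n-1}(m+\rho\Theta),\qquad R=B_{n-1}\rho,\qquad\ell=A_{n-1}\zeta.$$
Since $\ell(\ell+2R)\le A_{n-1}B_{n-1}\lambda^2$, we obtain
$$Y_n\in\mathrm{SG}\big(2\nu_n\sqrt r+\bar\kappa L_nA_{n-1}\zeta,\ \nu_n\big),\qquad\nu_n=\lambda L_n\sqrt{\frac{A_{n-1}B_{n-1}}{d-1}}.$$
By (14)–(16) and Lemma 1(ii),
$$\|g(y_2)-g(y_1)\|\in\mathrm{SG}\big(4\beta\sqrt r+(B-A)\bar\kappa\zeta,\,2\beta\big).$$
Adding the three pieces gives
$$\|e(\lambda\Delta)\|\in\mathrm{SG}\big((5\sqrt r+\sqrt2)\beta+(B-A)\bar\kappa\zeta,\,4\beta\big),$$
and Lemma 1(i) proves the claim.

If $\rho=0$, use (14) with $y=m$ and $w=\lambda\Delta$. Now $R=0$, so we may take $\nu_n=\lambda L_nA_{n-1}/\sqrt{d-1}$. Then (15) gives $\|e(\lambda\Delta)\|\in\mathrm{SG}(2\beta\sqrt r+(B-A)\bar\kappa\lambda,\beta)$.

**(b)** By (14) with $y=x_t$ and (15), $\|e(w)\|$ is at most a convex combination of the variables $(B-A)Y_n/(L_nA_{n-1})$. The key $A_{n-1}w$ is $A_{n-1}s$-dominated, so each of these variables obeys the claimed bound by Theorem 3(b). The function $\xi\mapsto\psi(\xi^2)$ is nondecreasing and convex on $[0,\infty)$, and Jensen's inequality concludes. In the equality case, $e(w)=(B-A)Pw$.

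**(c)** By (13) and Lemma 2, the function $F(\Delta)=\langle e(\lambda\Delta),\Delta\rangle$ satisfies $|\mathbb EF|\le(B-A)\lambda r/(d-1)$. The map $\Delta\mapsto e(\lambda\Delta)$ has norm and Lipschitz constant at most $(B-A)\lambda$, so $F$ is $2(B-A)\lambda$-Lipschitz. Apply Lemma 1 to $-F$. ∎

## Appendix C. Auxiliary Results

**Lemma 1.**

*(i) If $X\in\mathrm{SG}(\mu,\nu)$, then $X\le\mu+\nu\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$.*

*(ii) If $X_i\in\mathrm{SG}(\mu_i,\nu_i)$ and $p_i\ge0$, then $\sum p_iX_i\in\mathrm{SG}(\sum p_i\mu_i,\sum p_i\nu_i)$, under any dependence. Each class $\mathrm{SG}(\mu,\nu)$ is also closed under integral averages.*

*(iii) If $F$ is $K$-Lipschitz on $\mathbb S^{n-1}$, $n\ge2$, and $\Theta$ is uniform, then $F(\Theta)\in\mathrm{SG}(\mathbb EF,K/\sqrt{n-1})$.*

*Proof.* Part (i) is the Chernoff bound. For (ii), use Hölder's inequality with exponents $\sum_jp_j\nu_j/(p_i\nu_i)$, noting that $\nu_i=0$ forces $X_i\le\mu_i$ almost surely. For averages, use Jensen's inequality. Part (iii) is Herbst's bound for the logarithmic Sobolev inequality on the sphere [Led01, Chapter 5]. ∎

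For a Lipschitz map $V$ on $\mathbb S^{d-1}$, let $DV$ denote its tangential derivative, extended by zero in the normal direction.

**Lemma 2.** *If $V:\mathbb S^{d-1}\to\mathbb R^d$ is Lipschitz and $\Theta$ is uniform, then $(d-1)\,\mathbb E\langle V(\Theta),\Theta\rangle=\mathbb E\operatorname{tr}DV(\Theta)$.*

*Proof.* Write $V=V_{\rm tan}+\langle V,\Theta\rangle\Theta$. Then $\operatorname{tr}DV=\operatorname{div}V_{\rm tan}+(d-1)\langle V,\Theta\rangle$. The divergence of a tangent field integrates to zero over the sphere. ∎

**Lemma 3 (Radial increments).** *Let $f$ satisfy Assumption 1 and have asymmetry $\kappa$. Let $z:\mathbb S^{d-1}\to\mathbb R^d$ be $R$-Lipschitz, let $\ell>0$, and let $\Theta$ be uniform on the sphere. Then*
$$\|f(z(\Theta)+\ell\Theta)-f(z(\Theta))\|\in\mathrm{SG}(2\nu\sqrt r+\kappa\ell,\ \nu),\qquad\nu=L\sqrt{\frac{\ell(\ell+2R)}{d-1}}.$$

*Proof.* After rotating the output and mollifying, we may assume that $f$ is smooth and $\|J-J^\top\|\le\kappa$ everywhere. Put
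$$u=f(z+\ell\Theta)-f(z),\qquad\eta=\nu\sqrt r/L.$$
Let $v$ be the projection of $u/(2L)$ onto the centered ball of radius $\eta$. As functions of $\Theta$, these satisfy
$$\|Du\|\le L(\ell+2R),\qquad\|Dv\|\le R+\ell/2. \tag{17}$$
The vector $v$ maximizes $\langle u,\cdot\rangle-L\|\cdot\|^2$ over that ball, so
$$\langle u,v\rangle-L\|v\|^2\ge\eta\|u\|-L\eta^2. \tag{18}$$

*Step 1: circulation around a parallelogram.* Fix $\Theta$, and let $y(\xi,\tau)=z+\xi\Theta+\tau v$ for $(\xi,\tau)\in[0,\ell]\times[-1,1]$. Then
$$\partial_\xi\langle f(y),v\rangle-\partial_\tau\langle f(y),\Theta\rangle=v^\top(J(y)-J(y)^\top)\Theta\le\kappa\eta.$$
Integrating over the rectangle gives
$$\int_{-1}^1\big\langle f(y(\ell,\tau))-f(y(0,\tau)),v\big\rangle\,d\tau\le\langle V,\Theta\rangle+2\kappa\eta\ell,$$
where
$$V(\Theta)=\int_0^\ell\big[f(z+\xi\Theta+v)-f(z+\xi\Theta-v)\big]\,d\xi.$$
By Lipschitz continuity, the integrand on the left is at least $\langle u,v\rangle-2L|\tau|\|v\|^2$. So the left side is at least $2\langle u,v\rangle-2L\|v\|^2$. With (18), this yields
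$$2\eta\big(\|u\|-L\eta-\kappa\ell\big)\le\langle V,\Theta\rangle. \tag{19}$$

*Step 2: the field $V$ has small divergence.* Lipschitz continuity gives $\|V\|\le2L\eta\ell$. The derivative in $\Theta$ of $f(z+\xi\Theta\pm v)$ has the form $JM$. By (17), $\|M\|\le R+\xi+(R+\ell/2)$. Since $|\operatorname{tr}(JM)|\le\|J\|_*\|M\|$,
$$\operatorname{tr}DV\le2Lr\int_0^\ell(2R+\xi+\ell/2)\,d\xi=2Lr\,\ell(\ell+2R)=2(d-1)L\eta^2. \tag{20}$$

*Step 3: integration by parts.* Let $X=\|u\|-2L\eta-\kappa\ell$. By (17),
$$\|\nabla X\|\,\|V\|\le2\eta L^2\ell(\ell+2R)=2(d-1)\eta\nu^2.$$
For $\theta\ge0$, multiply (19) by $e^{\theta X}$ and apply Lemma 2 to the field $e^{\theta X}V$. Using (20),
$$2\eta\,\mathbb E\big[(X+L\eta)e^{\theta X}\big]\le\frac{\mathbb E\big[e^{\theta X}(\operatorname{tr}DV+\theta\langle\nabla X,V\rangle)\big]}{d-1}\le(2L\eta^2+2\eta\nu^2\theta)\,\mathbb Ee^{\theta X}.$$
Hence $\mathbb E[Xe^{\theta X}]\le\nu^2\theta\,\mathbb Ee^{\theta X}$, that is, $\frac d{d\theta}\log\mathbb Ee^{\theta X}\le\nu^2\theta$. Integrating from $0$ gives $X\in\mathrm{SG}(0,\nu)$. Since $2L\eta=2\nu\sqrt r$, the lemma follows. ∎
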